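\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\title{\bf Which link functions guarantee the existence of\\ robust divergence estimators in the ordinal response model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study concerns the existence of the density-power and $\gamma$-divergence estimators in the ordinal response model. The maximum likelihood estimator exists whenever the categories overlap, whatever the link function. We ask which links give the robust estimators the same guarantee.

Let $g$ be the density of the link, $\tau$ its two-sided tail probability, and $\alpha\in(0,1]$ the tuning parameter. For four or more categories, we show that either estimator exists for all overlapping data if and only if $\liminf_{u\to\infty}\tau(u)^{1-\alpha}/g(Ku)^{\alpha}=0$ for every $K\ne0$. Hence no link gives the guarantee when $\alpha\ge1/2$, while a link with log-normal tails gives it for all $\alpha<1/2$. The Student link with $\nu$ degrees of freedom gives it exactly when $\alpha<\nu/(2\nu+1)$. The probit, logit, log-log and complementary log-log links never do. For these four links, we also show that deciding whether the density-power estimator exists is NP-hard. Finally, we characterize the symmetric links for which this estimator exists for almost all overlapping data with continuous covariates.
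\end{abstract}

\noindent{\bf Keywords}: density-power divergence; existence; $\gamma$-divergence; link function; ordered category; separation

\medskip
\noindent{\bf Mathematics Subject Classification}: Primary 62F35; Secondary 62J12

\section{Introduction}
Disease stages, survey ratings and other ordered categorical responses are usually analyzed with the ordinal response model, or cumulative link model (\citealp{mcc}). The analyst chooses a link function, most often the probit, logit, log-log or complementary log-log link. We call these the four standard links.

A few observations with unusual covariates can dominate the maximum likelihood estimator (MLE) in this model. \cite{sca} found the links for which its influence function is bounded. \cite{pyn} and \cite{mom} replaced the likelihood by the density-power (DP) divergence of \cite{bas}. The latter authors also used the $\gamma$-divergence (\citealp{fuj,kaw}). As a guide to the choice of link, they proposed the condition $u\,g(u)^\alpha\to0$ for a redescending influence function, where $g$ is the density of the link and $\alpha$ is the tuning parameter. The standard links satisfy it, and values of $\alpha$ from $0.3$ to $0.5$ performed well in their experiments. \cite{hay} gave related tail conditions for binary responses.

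These conditions do not say whether the estimator exists. For the MLE, existence is well understood: it is equivalent to overlap of the categories (\citealp{sil,alb}). \cite{sab} recently proved this for a wide class of categorical models, which includes cumulative link models with any positive density. The criterion does not involve the link and can be checked by linear programming. The robust objective functions, however, charge only a bounded price for abandoning an observation. It may pay to abandon the observations that create the overlap and send the coefficients to infinity.

The closest earlier result is that of \cite{cro}, for the estimator of \cite{bia} in binary logistic regression. They gave a sufficient condition on the loss for existence under overlap, which compares the tail of the loss at misclassified points with its tail at correctly classified points. Our existence proofs use the same kind of comparison. We are not aware of a necessary and sufficient condition, or of a corresponding result for more than two ordered categories.

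We therefore ask for which links and tuning parameters the robust estimators exist whenever the MLE does. Our main contribution is an exact answer for four or more categories, which is the same for both divergences (Theorem \ref{thm:main} in Section \ref{sec:exist}). It has a threshold at $\alpha=1/2$, from which point on no link works. The threshold has no counterpart for the binary DP estimator. It arises because two cutpoints can merge while others move apart. We also give an exact condition for the DP estimator with symmetric links and continuous covariates (Theorem \ref{thm:cont}). Lastly, we show that for the standard links no criterion checkable in polynomial time can take the place of overlap, unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:np} in Section \ref{sec:check}).

Section \ref{sec:model} sets up the model and the estimators. Section \ref{sec:exist} states the conditions on the link. Section \ref{sec:check} turns to individual data sets, and Section \ref{sec:conc} concludes. The Appendix contains the proofs of the theorems.

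\section{Ordinal response model and its robust divergence estimators}
\label{sec:model}
The data are $(x_i,y_i)\in\R^p\times\{1,\dots,M\}$ for $i=1,\dots,n$. The model assigns to category $m$ the probability
\[
\pi_m(x;\theta)=G(\delta_m-x^\top\beta)-G(\delta_{m-1}-x^\top\beta),
\]
where $\delta_0=-\infty$, $\delta_M=\infty$, and $\theta=(\beta,\delta)$ lies in $\Theta=\{\delta_1<\dots<\delta_{M-1}\}$. We write $\pi=(\pi_1,\dots,\pi_M)$ and $\bar\Theta$ for the closure of $\Theta$.

Throughout, a \emph{link} is a distribution function $G$ with the following properties. Its density $g$ is positive, continuously differentiable, and monotone far enough out in each tail. Moreover, one of $G(-u)$ and $1-G(u)$ is at most a constant multiple of the other for $u\ge0$. Every link named in this paper qualifies. Put
\[
\tau(u)=G(-u)+1-G(u),\qquad u\ge0.
\]
Monotonicity gives
\begin{equation}\label{eq:mono}
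u\,g(\pm2u)\le\tau(u)\quad\text{for large }u.
\end{equation}

The data \emph{overlap} if every category is observed and no nonzero $d=(b,a)\in\R^p\times\R^{M-1}$ satisfies
\begin{equation}\label{eq:sep}
a_{y_i-1}\le x_i^\top b\le a_{y_i}\quad\text{for all }i\qquad(a_0=-\infty,\ a_M=\infty).
\end{equation}
If every category is observed and the vectors $(1,x_i)$ span $\R^{p+1}$, overlap is equivalent to the existence of the MLE (\citealp[Theorem 1]{sab}).

We use the letter $\alpha\in(0,1]$ for the tuning parameter of both divergences. Let
\[
A(\theta)=\sum_{i}\pi_{y_i}(x_i;\theta)^\alpha,\qquad
B(\theta)=\sum_{i}\sum_{m}\pi_m(x_i;\theta)^{1+\alpha}.
\]
The DP-estimator and the $\gamma$-estimator of \cite{mom} minimize, respectively,
\[
-\frac{A}{\alpha}+\frac{B}{1+\alpha}
\qquad\text{and}\qquad
-\frac{\log A}{\alpha}+\frac{\log B}{1+\alpha}.
\]
An estimator \emph{exists} if the infimum over $\Theta$ is attained.

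\begin{rem}[A common objective function]
Following \cite{kan}, we treat the two estimators together through an unnormalized model. For $v\in[0,M]^M$ let
\[
\ell(v,y)=\frac{1+\alpha\sum_m v_m^{1+\alpha}}{1+\alpha}-v_y^\alpha
=\phi(v_y)+\frac{\alpha}{1+\alpha}\sum_{m\ne y}v_m^{1+\alpha},
\]
where $\phi(s)=(1+\alpha s^{1+\alpha})/(1+\alpha)-s^\alpha$. The function $\phi$ decreases to $\phi(1)=0$ and then increases. Thus $\ell(\cdot,y)$ is continuous, nonnegative, and zero only at the unit vector $e_y$. Put
\[
L(\theta,c)=\sum_i\ell(c\,\pi(x_i;\theta),y_i).
\]
The minimum over $c$ is attained at $c=A/B\le M$ and equals $(n-A^{1+\alpha}/B^\alpha)/(1+\alpha)$. Hence each estimator exists if and only if $L$ attains its infimum on $\Theta\times\mathcal C$. Here $\mathcal C=\{1\}$ for the DP-estimator and $\mathcal C=[0,M]$ for the $\gamma$-estimator.
\end{rem}

\section{Existence conditions on the link function}
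\label{sec:exist}
Section \ref{sec:arb} allows arbitrary covariates, including repeated values such as those of dummy variables. Section \ref{sec:cont} treats covariates with a density.

We call a link \emph{light-tailed} if, for some $K>1$,
\begin{equation}\label{eq:light}
\tau(Ku)\le\tau(u)^2\quad\text{for all large }u.
\end{equation}
By iteration, the same class results if $\tau(u)^2$ is replaced by $C\tau(u)^\kappa$ for any fixed $\kappa>1$ and $C>0$. The four standard links satisfy \eqref{eq:light} with $K=3$. Student links are not light-tailed.

\subsection{Case: arbitrary covariates}
\label{sec:arb}
\begin{thm}\label{thm:main}
Fix a link, $0<\alpha\le1$ and $M\ge4$. The following are equivalent.
\begin{enumerate}
\item[(i)] The DP-estimator exists for all overlapping data, with any $n$ and $p$.
\item[(ii)] The $\gamma$-estimator exists for all overlapping data, with any $n$ and $p$.
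\item[(iii)] For every real $K\ne0$,
\begin{equation}\label{eq:E}
\liminf_{u\to\infty}\frac{\tau(u)^{1-\alpha}}{g(Ku)^\alpha}=0.
\end{equation}
\end{enumerate}
Statement (iii) also implies (i) and (ii) for $M=2,3$. If (iii) fails and $M\ge4$, there is an overlapping data set with seven distinct covariate vectors in $\R^2$ for which neither objective function attains its infimum, even on $\bar\Theta$.
\end{thm}
\noindent Appendices \ref{app:suff} and \ref{app:nec} prove the two directions.

\begin{cor}\label{cor}
Statement (iii) of Theorem \ref{thm:main}
\begin{enumerate}
\item[(a)] fails for every link if $\alpha\ge1/2$;
\item[(b)] fails for every $\alpha$ if the link is light-tailed;
\item[(c)] holds for the Student link with $\nu$ degrees of freedom if and only if $\alpha<\nu/(2\nu+1)$;
\item[(d)] holds for all $\alpha<1/2$ if $G(u)=\Phi(\operatorname{arsinh}u)$, where $\Phi$ is the standard normal distribution function.
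\end{enumerate}
\end{cor}
\begin{proof}
(a) By \eqref{eq:mono}, the ratio in \eqref{eq:E} with $K=2$ is at least $u^\alpha\tau(u)^{1-2\alpha}$, which diverges. (b) For large $K$ and $u$, we have $g(2Ku)\le\tau(Ku)\le\tau(u)^{1/\alpha}$. (c) The ratio is asymptotic to a positive multiple of $u^{\alpha(\nu+1)-\nu(1-\alpha)}$. (d) Both $\log\tau(u)$ and $\log g(Ku)$ are asymptotic to $-(\log u)^2/2$.
\end{proof}

The two ends of the range $0.3\le\alpha\le0.5$ therefore behave differently. At $\alpha=0.3$ the cauchit link guarantees existence, and at $\alpha=0.5$ no link does. The link in (d) also satisfies $u\,g(u)^\alpha\to0$. So the condition of \cite{mom} is compatible with guaranteed existence exactly when $\alpha<1/2$.

\begin{rem}[Where the exponents come from]
Suppose that the parameters have size $t$, and that an interior category of width $w$ is observed only at outlying points. Those points lower the objective by about $\{w\,g(Kt)\}^\alpha$. The other observations may prefer $w=0$ and $t=\infty$, and then they raise it by a multiple of $w+\tau(t)$. The ratio of gain to cost is largest when $w$ is of order $\tau(t)$, which leads to \eqref{eq:E}. The main work is to realize both first-order costs at once, for an arbitrary link and at the global minimum of a nonconvex function.
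\end{rem}

\begin{rem}[Four categories are needed]
For $M\le3$, a Student link and any $\alpha<1$, the DP-estimator exists for all overlapping data; see the end of Appendix \ref{app:cont}. So the equivalence in Theorem \ref{thm:main} does not extend to $M\le3$.
\end{rem}

\subsection{Case: continuous covariates}
\label{sec:cont}
The data constructed for Theorem \ref{thm:main} have repeated covariate values. The next theorem shows which failures remain without them.

\begin{thm}\label{thm:cont}
Let $M\ge2$ and $p\ge1$, and write $X=(x_1,\dots,x_n)\in\R^{np}$.
\begin{enumerate}
\item[(i)] Let the link be light-tailed and $0<\alpha\le1$. For every large $n$, there are responses and a nonempty open set of $X$ for which the data overlap and neither estimator exists.
\item[(ii)] Let the link be symmetric about zero and not light-tailed, and let $0<\alpha<1$. For Lebesgue-almost every $X$, the DP-estimator exists for all responses that give overlap. If $M=2$, this holds for every $X$.
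\end{enumerate}
\end{thm}
\noindent See Appendix \ref{app:cont} for the proof. The binary case of (ii) is a variant of the result of \cite{cro}.

Existence and overlap are invariant under nonsingular affine maps of the covariates. Suppose that independent covariate vectors have a density that is positive on some open set, and that the responses follow the model with a standard link. By (i), for every large $n$ there is positive probability that the MLE exists and neither robust estimator does.

\section{Checking existence for a given data set}
\label{sec:check}
\subsection{A small example}
Take $M=2$, the logit link and $\alpha=1/2$. Let the data be six copies of $(x,y)=(-1,1)$, six copies of $(1,2)$, and one point $(3,1)$. They overlap. We check that the DP-estimator does not exist.

An observation whose wrong category has probability $q$ has loss
\begin{equation}\label{eq:bin}
\alpha\int_0^q s\{s^{\alpha-1}+(1-s)^{\alpha-1}\}\,ds,
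\end{equation}
which is here at least $q^{3/2}/3+q^2/4$. Let $\mu=\min(\beta+\delta_1,\beta-\delta_1)$ and $q=1/(1+e^\mu)$. One group of six contributes at least $2q^{3/2}+3q^2/2$, and this exceeds $1$ if $q\ge1/2$. Since $3\beta-\delta_1\ge3\mu$, the last observation has probability $f\le1/(1+e^{3\mu})\le4q^3$. Its loss is at least $1-f^{1/2}-f/2$. For $q<1/2$ we obtain $L\ge1+3q^2/2-2q^3>1$. Thus $L>1$ everywhere, whereas $L\to1$ for $\delta_1=0$ and $\beta\to\infty$.

\subsection{Computational complexity}
One might hope to detect such data by a stronger version of overlap. The following theorem rules out an efficient test of this kind, unless $\mathrm{P}=\mathrm{NP}$.

\begin{thm}\label{thm:np}
Fix a light-tailed link and $0<\alpha\le1$. Given overlapping data with $M=2$ and integer covariates, with $n$ and $p$ part of the input, it is NP-hard to decide whether the DP-estimator exists.
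\end{thm}
\noindent The reduction is in Appendix \ref{app:np}. Minimizing the number of misclassifications (\citealp{joh}) or a sigmoidal squared error (\citealp{sim}) is known to be hard. As in those works, we encode constraints by observations, but here the question is whether a minimizer exists at all.

For binary data of full rank with both categories observed, a symmetric link and $\alpha<1$, this gives a dichotomy. If the link is light-tailed, existence is NP-hard to decide. Otherwise existence is equivalent to overlap, and linear programming decides it. Indeed, overlap suffices by Theorem \ref{thm:cont}(ii). Conversely, by \eqref{eq:bin}, $L$ strictly decreases along any nonzero direction satisfying \eqref{eq:sep}.

\section{Conclusion and remarks}
\label{sec:conc}
We determined when the DP- and $\gamma$-estimators in the ordinal response model inherit the existence guarantee of the MLE. With four or more categories, the answer is condition \eqref{eq:E}. It requires $\alpha<1/2$ and excludes both light tails and very heavy ones. With a standard link, passing a separation check does not certify that a robust fit has a finite solution.

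These are finite-sample statements about global minimizers. They do not contradict consistency, and they do not say that failure is frequent. We have not found the exact condition for $M=3$ and a general link, nor an analogue of Theorem \ref{thm:cont}(ii) for the $\gamma$-estimator.

\appendix
\section{Appendix}
The letter $C$ denotes positive constants that may change from line to line. Replacing $G(u)$ by $1-G(-u)$, $y$ by $M+1-y$, and $(\beta,\delta_m)$ by $(-\beta,-\delta_{M-m})$ preserves $L$, overlap, $\tau$ and our tail conditions. We may therefore assume that
\begin{equation}\label{eq:left}
\tau(u)\le C\,G(-u)\quad(u\ge0).
\end{equation}
Write $u_{im}(\theta)=\delta_m-x_i^\top\beta$, and call $(u_{i,y_i-1},u_{iy_i}]$ the \emph{latent interval} of observation $i$.

\subsection{A lemma on minimizing sequences}
Let $L_*$ be the infimum of $L$ on $\Theta\times\mathcal C$. By continuity, it is also the infimum on $\bar\Theta\times\mathcal C$. Let $d_0$ be the vector with $\beta=0$ and $\delta_m=m$.

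\begin{lem}\label{lem:ray}
Let the data overlap. There are $c\in\mathcal C$ with $c>0$ and a ray $\theta(t)=\theta^\circ+td$, lying in $\bar\Theta$ for large $t$, such that $L(\theta(t),c)\to L_*$ as $t\to\infty$. Put $\bar\pi_i=\lim_t\pi(x_i;\theta(t))$ and $I=\{i:\bar\pi_{iy_i}=0\}$. There is $\rho>0$ such that, for large $t$ and $0\le w\le1$,
\begin{equation}\label{eq:key}
\sum_{i\in I}\pi_{y_i}(x_i;\theta(t)+wd_0)^\alpha\le C\{w+\tau(\rho t)\}.
\end{equation}
If $d=0$ and $\alpha<1$, the estimator exists.
\end{lem}
\begin{proof}
Take a minimizing sequence $(\theta_k,c_k)$ along which $c_k\to c$ and each of the linear forms $u_{im}$ and $\delta_m-\delta_{m-1}$ converges in $[-\infty,\infty]$. We have $c>0$, because $L_*<n/(1+\alpha)=L(\theta,0)$.

Let $V$ be the common kernel of the forms with finite limits. Write $\theta_k=\theta_k'+\theta_k''$ with $\theta_k'\in V^\perp$ and $\theta_k''\in V$. These forms are jointly injective on $V^\perp$, so $\theta_k'$ converges to some $\theta^\circ$. Every other form has the same infinite limit along $\theta_k''$ as along $\theta_k$. Take $d=\theta_k''$ for one large $k$. Then each form has the same limit along the ray as along the sequence, which proves the first claim.

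Each $u_{im}$ is constant on the ray or diverges linearly. Hence $\pi(x_i;\theta(t)+wd_0)$ is within $C\{w+\tau(\rho t)\}$ of $\bar\pi_i$ for some $\rho>0$. The map $s\mapsto s^{1+\alpha}$ is Lipschitz on $[0,1]$, and $\bar s^\alpha-s^\alpha\le\bar s^{\alpha-1}|s-\bar s|$ for $\bar s>0$. Therefore
\[
L_*\le L(\theta(t)+wd_0,c)\le L_*+C\{w+\tau(\rho t)\}-c^\alpha\sum_{i\in I}\pi_{y_i}(x_i;\theta(t)+wd_0)^\alpha ,
\]
and \eqref{eq:key} follows.

Finally, let $d=0$ and $\alpha<1$. If $\delta^\circ_{m-1}=\delta^\circ_m$, an observation in category $m$ belongs to $I$. Letting $t\to\infty$ in \eqref{eq:key} gives $w^\alpha\le Cw$, which is false for small $w$. So $\theta^\circ\in\Theta$.
\end{proof}

If $d=(b,a)\ne0$, overlap provides an observation that violates \eqref{eq:sep}. We call it \emph{discordant}. Its latent interval moves to $+\infty$ or to $-\infty$ at linear speed, so it belongs to $I$.

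\subsection{Proof of Theorem \ref{thm:main}: sufficiency}
\label{app:suff}
Assume (iii), which forces $\alpha<1$, and let $M\ge2$. By Lemma \ref{lem:ray} it suffices to exclude $d\ne0$. At $\theta(t)+wd_0$, the latent interval of a discordant observation has length at least $w$. It lies far out in one tail, at distance $O(t)$ from the origin. Its probability is thus at least $w\,g(Kt)$ for some $K\ne0$, all large $t$ and all $w\le1$. Taking $w=\tau(\rho t)$ in \eqref{eq:key} gives
\[
g(Kt)^\alpha\le C\tau(\rho t)^{1-\alpha}\quad\text{for all large }t.
\]
This contradicts \eqref{eq:E} for $K/\rho$. \qed

\subsection{Proof of Theorem \ref{thm:main}: necessity}
\label{app:nec}
We first construct a pattern of residuals that produces the two first-order costs. Put $H=G^\alpha-(1-G)^\alpha$ and $J=G^{\alpha-1}g$.

\begin{lem}\label{lem:r}
There are $z_1<\dots<z_5$ with $z_5>0$ and real numbers $r_1,\dots,r_5$ such that
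\begin{gather}
\sum_jr_jH(z_j)=\sum_jr_jH'(z_j)=\sum_jr_jz_jH'(z_j)=0,\label{eq:r1}\\
r_5=1,\qquad r_1>0,\qquad\sum_{j=2}^4|r_j|G(z_j)^{\alpha-1}<\tfrac12 .\label{eq:r2}
\end{gather}
Moreover, $\sigma=\sum_jr_jJ(z_j)$ is positive if $\alpha<1$ and zero if $\alpha=1$.
\end{lem}
\begin{proof}
The function $H'=\alpha g\{G^{\alpha-1}+(1-G)^{\alpha-1}\}$ is positive and integrable, and $0<J\le H'/\alpha$. Hence $\Psi(z)=(H(z),H'(z),zH'(z),J(z))$ tends to $(\pm1,0,0,0)$ along suitable sequences $z\to\pm\infty$.

Let $\alpha<1$. Then $J/H'$ is bounded and not constant, so it is not affine. Thus $H'$, $zH'$ and $J$ are linearly independent. Choose $z_2<z_3<z_4$ such that $(-1,0,0,0),\Psi(z_2),\Psi(z_3),\Psi(z_4)$ form a basis of $\R^4$, and consider
\[
\sum_{j=1}^4r_j\Psi(z_j)=-\Psi(z_5)+(0,0,0,\sigma).
\]
Let $z_1\to-\infty$ and $z_5\to\infty$ along the above sequences, and let $\sigma\downarrow0$. The system is eventually nonsingular, and its solution tends to $(1,0,0,0)$. This gives \eqref{eq:r1} and \eqref{eq:r2}.

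For $\alpha=1$, drop the last coordinate of $\Psi$ and put $r_4=0$. Then $\sigma=0$ because $H'=2J$.
\end{proof}

Now let $M\ge4$ and suppose that (iii) fails. Then
\begin{equation}\label{eq:fail}
g(Ku)^\alpha\le C\tau(u)^{1-\alpha}\quad\text{for all large }u
\end{equation}
for some $K$. By monotonicity we may take $|K|\ge2$.

\medskip\noindent\emph{Step 1: the design.}
We use the following covariate vectors and observed categories.
\begin{center}
\begin{tabular}{ll}\hline
covariate vector & observed categories\\\hline
$\xi_0=(0,0)$ & $1,\dots,M-2$\\
$\xi_j=(1,z_j)$, $j=1,\dots,5$ & $M-2$ and $M$\\
$\xi_6=(1-2K,0)$ & $M-1$\\\hline
\end{tabular}
\end{center}
Such data overlap, whatever the positive multiplicities. Indeed, \eqref{eq:sep} gives $a_1=\dots=a_{M-3}=0$ and, for every $j$,
\[
a_{M-1}\le b_1+b_2z_j\le a_{M-2}\le(1-2K)b_1\le a_{M-1}.
\]
These force $d=0$.

As coordinates on $\bar\Theta$ we use $\delta_1,\dots,\delta_{M-3}$ and
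\[
t=\beta_1,\qquad s=-\beta_2,\qquad z=\delta_{M-1}-\beta_1,\qquad w=\delta_{M-1}-\delta_{M-2}\ge0.
\]
For $1\le j\le5$, put $u_j=z+sz_j$ and $q_j=G(\delta_{M-3}+sz_j-t)$. At $\xi_j$, the first $M-3$ categories have total probability $q_j$, and
\[
\pi_{M-2}=G(u_j-w)-q_j,\qquad\pi_{M-1}=G(u_j)-G(u_j-w),\qquad\pi_M=1-G(u_j).
\]
At $\xi_0$, the last two categories have total probability $q_0=1-G(t+z-w)$.

Let $v=(c\,\pi(\xi_j;\theta))_{j=0}^5$. Let $v^*$ be its limit as $t\to\infty$ with $\delta_m=m$ for $m\le M-3$ and $(c,z,s,w)=(1,0,1,0)$. The value $c$ is the sum of the entries of any $v_j$, and $u_j$ and $u_j-w$ are obtained by applying $G^{-1}$ to partial sums of $v_j/c$. Hence, for $v$ near $v^*$,
\begin{equation}\label{eq:lip}
|c-1|+|z|+|s-1|+w\le C\|v-v^*\|.
\end{equation}
Moreover, $v\to v^*$ forces $\delta_m\to m$ for $m\le M-3$, and $t\to\infty$. So for $v$ near $v^*$ we have $q_5\ge G(1-t)$, $q_0\le\tau(t-1)$, and $q_j\le q_5$ for $1\le j\le5$. By \eqref{eq:left} and \eqref{eq:r2},
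\begin{equation}\label{eq:q}
q_0+\tau(t)\le Cq_5,\qquad\sum_{j=1}^5r_jG(z_j)^{\alpha-1}q_j\ge q_5/2 .
\end{equation}

\medskip\noindent\emph{Step 2: weights for which $v^*$ is the global minimum.}
For weights $\omega$, let $L_\omega(v)=\sum_{j=0}^5\sum_m\omega_{jm}\ell(v_j,m)$. Let $\omega^*$ agree with $v^*$, except that
\[
\omega^*_{j,M-2}=G(z_j)+\ep r_j,\qquad\omega^*_{jM}=1-G(z_j)-\ep r_j\qquad(1\le j\le5).
\]
Put $\Lambda(v)=\sum_{j=1}^5r_j(v_{j,M-2}^\alpha-v_{jM}^\alpha)$. Since $\Lambda(v^*)=0$ by \eqref{eq:r1}, direct calculation gives
\begin{equation}\label{eq:breg}
\begin{split}
L_{\omega^*}(v)-L_{\omega^*}(v^*)
&=\sum_{j,m}\int_{v_{jm}}^{v^*_{jm}}(\lambda^\alpha-v_{jm}^\alpha)\,d\lambda-\ep\Lambda(v)\\
&\ge\tfrac12\alpha M^{\alpha-1}\|v-v^*\|^2-\ep\Lambda(v).
\end{split}
\end{equation}
We claim that $\Lambda(v)\le C\|v-v^*\|^2$ for all $v$ arising from $\bar\Theta\times[0,M]$. As $\Lambda$ is bounded, it suffices to consider $v\to v^*$. By the mean value theorem,
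\[
\Lambda(v)=\Lambda_0(c,z,s,w)-\alpha\sum_{j=1}^5\{r_jG(z_j)^{\alpha-1}+o(1)\}q_j,
\]
where $\Lambda_0=c^\alpha\sum_jr_j[G(u_j-w)^\alpha-\{1-G(u_j)\}^\alpha]$. By \eqref{eq:q}, $\Lambda\le\Lambda_0$ near $v^*$. The function $\Lambda_0$ is twice continuously differentiable near $(1,0,1,0)$. At that point, its value and its derivatives in $c$, $z$ and $s$ vanish by \eqref{eq:r1}, and its derivative in $w$ is $-\alpha\sigma\le0$. Since $w\ge0$, Taylor's theorem and \eqref{eq:lip} prove the claim.

Fix $\ep>0$ so small that the modified weights are positive and, by \eqref{eq:breg},
\begin{equation}\label{eq:well}
L_{\omega^*}(v)-L_{\omega^*}(v^*)\ge\|v-v^*\|^2/C .
\end{equation}

\medskip\noindent\emph{Step 3: adding the outlying point.}
Choose nonnegative rational weights $\omega^{(k)}\to\omega^*$ with the same zero entries as $\omega^*$, and give $(\xi_6,M-1)$ the weight $1/k$. Clearing denominators yields a data set as in Step 1. Suppose that, for one of the two choices of $\mathcal C$ and infinitely many $k$, its objective has a minimizer $(\theta,c)\in\bar\Theta\times\mathcal C$. We suppress the index $k$.

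Since $\ell$ is bounded, the weighted objectives converge uniformly to $L_{\omega^*}(v)$. By \eqref{eq:well}, the minimizers satisfy $v\to v^*$.

First let $\alpha<1$. Starting from the minimizer, send $t\to\infty$ and $w\to0$, keeping $c$ and the other coordinates fixed. Let $\bar v$ be the limit of $v$. Let $\Delta$ be the weighted objective at the minimizer minus its limit. Minimality means that $\Delta\le0$.

For $j\le5$, $v_j$ arises from $\bar v_j$ by moving mass $c\mu_j$ from category $M-2$ into categories of weight zero, where
\[
\mu_0=q_0,\qquad\mu_j=q_j+\{g(z_j)+o(1)\}w\quad(1\le j\le5).
\]
Adding mass to a category of weight zero can only increase $L_{\omega^{(k)}}$. The derivative of $L_{\omega^{(k)}}$ in $v_{j,M-2}$ is
\[
\alpha v_{j,M-2}^{\alpha-1}\Big(v_{j,M-2}\sum_m\omega^{(k)}_{jm}-\omega^{(k)}_{j,M-2}\Big).
\]
Uniformly between $v$ and $\bar v$, it tends to $0$ for $j=0$ and to $-\alpha\ep r_jG(z_j)^{\alpha-1}$ for $j\ge1$. By \eqref{eq:q}, the points $\xi_0,\dots,\xi_5$ therefore contribute to $\Delta$ at least
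\[
\alpha\ep(q_5/2+\sigma w)-o(q_5+w).
\]

At $\xi_6$, all the numbers $\delta_m-\xi_6^\top\beta$ with $1\le m<M$ have the sign of $K$ and modulus at least $t$. So one extreme category has probability at least $1-\tau(t)$, and probability $1$ in the limit. The latent interval is $(2Kt+z-w,\,2Kt+z]$, so $\pi_{M-1}\le w\,g(Kt)$. By \eqref{eq:fail},
\[
\pi_{M-1}^\alpha\le Cw^\alpha\tau(t)^{1-\alpha}\le C\{w+\tau(t)\}.
\]
Hence $\xi_6$ contributes at least $-C\{w+\tau(t)\}/k$, which is $-o(q_5+w)$ by \eqref{eq:q}. Since $\sigma>0$ and $q_5>0$, we get $\Delta>0$ for large $k$, a contradiction.

If $\alpha=1$, send $t\to\infty$ with $w$ also fixed. Then $\mu_j=q_j$ for all $j$, and $w\,g(Kt)\le\tau(t)$ by \eqref{eq:mono}. The same calculation gives $\Delta\ge\ep q_5/2-o(q_5)>0$.

So for all large $k$, neither objective attains its infimum. \qed

\subsection{Proof of Theorem \ref{thm:cont}}
\label{app:cont}
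\emph{Part (i).} For $1\le m\le M$ and $h\in\{\pm e_1/4,\dots,\pm e_p/4\}$, let $U_{m,h}$ be the open $\ell_1$-ball of radius $1/8$ about $me_1+h$. Distribute $n-1$ observations among these balls, at least $N$ in each, with response $m$ in $U_{m,h}$. Place one observation $x_o$ with response $1$ in the ball of the same radius about $Re_1$. The constants below do not depend on $N$, $n$ or the positions within the balls.

Suppose that points $x_{m,h}\in U_{m,h}$ satisfy $\delta_{m-1}\le x_{m,h}^\top\beta\le\delta_m$ for all $m$ and $h$. Choosing $h$ with $h^\top\beta=\|\beta\|_\infty/4$ gives
\[
0\le(x_{2,-h}-x_{1,h})^\top\beta\le\beta_1-\|\beta\|_\infty/4.
\]
With $t=\beta_1$ and $D=4(M+1)$, it follows that
\begin{equation}\label{eq:geo}
\|\beta\|_\infty\le4t,\qquad|x_{m,h}^\top\beta|\le Dt,\qquad\max_{1\le m<M}|\delta_m|\le Dt,\qquad x_o^\top\beta\ge(R-1)t.
\end{equation}
Using \eqref{eq:light}, fix $R>D+1$ such that $\tau((R-D-1)t)^\alpha\le\tau(2Dt)^3$ for large $t$. Applying \eqref{eq:geo} to a direction $d$ that satisfies \eqref{eq:sep} gives $d=0$. So the data overlap.

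Along $\beta=\lambda e_1$, $\delta_m=\lambda(m+1/2)$ with $\lambda\to\infty$, the objective $L(\cdot,c)$ tends to
\[
L_\infty(c)=(n-1)\phi(c)+\frac{1+\alpha c^{1+\alpha}}{1+\alpha}.
\]
Suppose that $(\theta,c)$ is a minimizer. Then $L(\theta,c)\le L_\infty(1)=1$, so each ball $U_{m,h}$ contains an observation $x_{m,h}$ with loss at most $1/N$. As $N\to\infty$, this forces $c\to1$ and $\pi_m(x_{m,h};\theta)\to1$ uniformly. For large $N$, therefore, \eqref{eq:geo} holds and $t$ is as large as we please.

Put $\bar c=\min(c,1)$. Each of the first $n-1$ losses is at least
\[
\phi(\bar c)+\frac{\alpha}{1+\alpha}\sum_{m\ne y_i}(c\pi_m)^{1+\alpha}.
\]
At $x_{1,h}$ or at $x_{M,h}$, the wrong categories have total probability at least $\tau(2Dt)/2$. At $x_o$, the categories other than $M$ have total probability at most $\tau((R-D-1)t)$. Hence
\[
L(\theta,c)-L_\infty(\bar c)\ge\tau(2Dt)^{1+\alpha}/C-C\tau(2Dt)^3>0
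\]
for large $N$. This contradicts minimality.

\medskip\noindent\emph{Part (ii).} Since the link is not light-tailed,
\begin{equation}\label{eq:heavy}
\liminf_{u\to\infty}\tau(u)^\kappa/\tau(Ku)=0\quad\text{for all }\kappa>1,\ K>0.
\end{equation}
Take the ray of Lemma \ref{lem:ray}, with $c=1$. We must exclude $d=(b,a)\ne0$. Note that $a_1\le\dots\le a_{M-1}$.

If $b=0$, then $a_1<0$ or $a_{M-1}>0$. An observation in category $1$ or $M$ is then discordant, and its probability on the ray is at least $\tau(Kt)/2$ for some $K>0$. Now \eqref{eq:key} with $w=0$ contradicts \eqref{eq:heavy} with $\kappa=1/\alpha$.

Let $b\ne0$. Call an observation \emph{marginal} if exactly one endpoint of its latent interval has a finite limit on the ray. For $M=2$, a marginal observation has constant loss. We show next that, for any $M$ and almost every $X$, there are no marginal observations.

For disjoint nonempty index sets $S_1,\dots,S_k$, consider the matrix with rows $(x_i^\top,-e_l^\top)\in\R^{p+k}$, $i\in S_l$. For almost every $X$, all these matrices have full rank, as one sees by subtracting one row of each group from the others. Let $\bar a_1,\dots,\bar a_k$ be the distinct values among the $a_m$ that equal some $x_i^\top b$, and let $S_l=\{i:x_i^\top b=\bar a_l\}$. The corresponding matrix annihilates $(b,\bar a)\ne0$, so its rows are linearly independent.

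If $i$ is marginal, we can therefore solve $x_j^\top b'-\bar a'_l=\mathbf 1\{j=i\}$ for all $l$ and $j\in S_l$. Put $a'_m=\bar a'_l$ if $a_m=\bar a_l$, and $a'_m=0$ otherwise. Add $\lambda(b',a')$ to $\theta^\circ$. The ray still lies eventually in $\bar\Theta$, and the limiting losses of the other observations are unchanged. The finite endpoint of $i$ moves by $-\lambda$. Its limiting loss was positive, and it tends to zero as $\lambda$ tends to one of $\pm\infty$. This contradicts the definition of $L_*$.

It remains to compare the losses of the non-marginal observations with their limits. If the latent interval tends to $\R$, the loss is $O(\tau(\rho t)^{1+\alpha})$, because $\phi(1-q)=O(q^2)$. Otherwise the interval is constant or escapes to one side, and so $\pi_{y_i}\ge\bar\pi_{iy_i}$. The nonzero entries of $\bar\pi_i$ are obtained from $\pi(x_i;\theta(t))$ by merging categories across the divergent forms $u_{im}$. Merging increases $\sum_m\pi_m^{1+\alpha}$, so the loss is at most its limit.

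For a discordant observation at least one form diverges. Thus a merged class of mass $\mu>0$ contains a part of mass $q$ with $\tau(Kt)/2\le q\to0$, for some $K>0$. Since $\mu^{1+\alpha}-(\mu-q)^{1+\alpha}-q^{1+\alpha}\ge q/C$ for large $t$, summing over all observations gives
\begin{equation}\label{eq:last}
0\le L(\theta(t),1)-L_*\le C\tau(\rho t)^{1+\alpha}-\tau(Kt)/C .
\end{equation}
This contradicts \eqref{eq:heavy}. \qed

\medskip
We finally verify the remark on $M=3$ and Student links. Let $d\ne0$. If $a_1=a_2$, every marginal observation has constant loss, so \eqref{eq:last} holds for every $X$. If $a_1<a_2$, a discordant observation has probability at least $t^{-\nu}/C$, and \eqref{eq:key} gives $t^{-\nu\alpha}\le Ct^{-\nu}$. Both conclusions are false for large $t$.

\subsection{Proof of Theorem \ref{thm:np}}
\label{app:np}
Write $\delta=\delta_1$. An observation with response $2$ has loss $h(x^\top\beta-\delta)$, where $h(u)$ is \eqref{eq:bin} with $q=G(-u)$. The function $h$ decreases from $1$ to $0$. Using \eqref{eq:left},
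\begin{equation}\label{eq:h}
h(u)\ge\tau(u)^2/C,\qquad h(u)+1-h(-u)\le C\tau(u)^\alpha\qquad(u\ge0).
\end{equation}

We reduce from 3-SAT. Given a formula with $k$ variables and at least one clause, write $\beta=(s,t,v_1,\dots,v_k)$. For an integer linear form $\lambda$, the \emph{constraint} $\lambda$ is the observation with response $2$ and $x^\top\beta=R\lambda(\beta)$. The data consist of:
\begin{itemize}
\item for each $j$, two copies of each of the constraints $v_j-2s$, $-v_j-2s$, $5s-v_j$ and $5s+v_j$;
\item for each clause, two copies of the constraint $\pm v_{j_1}\pm v_{j_2}\pm v_{j_3}+4s+t$, with the signs of its literals;
\item one constraint $s-2t$, and one observation with response $2$ and $x^\top\beta=t$;
\item $N$ copies of five \emph{anchors}: responses $1,2$ with $x=0$, and responses $1,2,2$ with $x^\top\beta=s$.
\end{itemize}
In a direction satisfying \eqref{eq:sep}, the anchors force the $\delta$- and $s$-components to vanish. The first and third items then force the others to vanish. So the data overlap.

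\medskip\noindent\emph{Choice of $N$ and $R$.}
Let $n'$ be the number of observations other than anchors. Let $E$ be $L$ minus the minimum total loss of the anchors. That minimum is attained where $G(\delta^*)=1/2$ and $G(\delta^*-s^*)=1/3$, so $s^*>0$. By the quadratic bound used in \eqref{eq:breg}, we can take $N=O(n')$ such that $E\le n'$ implies
\begin{equation}\label{eq:box}
|\delta-\delta^*|\le1,\qquad s^*/2\le s\le2s^*.
\end{equation}
Put $h_0=h(-\delta^*)<1$ and $\eta=(1-h_0)/4$. Choose an integer $R$ such that, under \eqref{eq:box}, a constraint has loss at most $\eta/n'$ if $\lambda\ge s/4$ and at least $1-\eta/n'$ if $\lambda\le-s/4$. We also require
\begin{equation}\label{eq:push}
1-h(-Rt-\delta)<h(t-\delta)\quad\text{for all }t\ge s^*/2 .
\end{equation}
By \eqref{eq:light} and \eqref{eq:h}, a fixed large $R$ gives \eqref{eq:push} for large $t$, and enlarging it covers the remaining compact range. Condition \eqref{eq:light} also gives $\tau(u)=O(1/u)$. So $R$ can be taken to be a fixed polynomial in $n'$, and the reduction runs in polynomial time.

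\medskip\noindent\emph{Bounds on $E$.}
For each $j$, one of $\pm v_j-2s$ is at most $-2s$. Hence, under \eqref{eq:box}:
\begin{enumerate}
\item[(a)] $E\ge2k+1-\eta$ if $t\ge s$;
\item[(b)] $E\ge2k+2-\eta$ unless all $|v_j|$ lie in $(7s/4,6s)$ and all clause forms exceed $-s/4$.
\end{enumerate}
Now take $\delta=\delta^*$, $s=s^*$ and $v_j=\pm3s^*$. Letting $t\to\infty$ shows that $\inf E\le2k+1+\eta$. If the signs of the $v_j$ satisfy the formula, then $t=0$ gives $E\le2k+h_0+\eta<2k+1-\eta$.

\medskip\noindent\emph{Satisfiable formulas.}
The closed set $\{E\le2k+h_0+\eta\}$ is nonempty. On it, \eqref{eq:box} holds, and (a) and (b) give $|v_j|<6s$ and $-23s<t<s$. It is therefore compact, and the estimator exists.

\medskip\noindent\emph{Unsatisfiable formulas.}
A minimizer would have $E\le2k+1+\eta<2k+2-\eta$. By (b), all $|v_j|>7s/4$. Their signs falsify some clause, whose form is then less than $t-5s/4$. By (b) again, $t>s$. Now send $t\to\infty$ with the other parameters fixed. The clause losses decrease and the loss $h(t-\delta)$ disappears. The loss of the constraint $s-2t$ increases by at most $1-h(-Rt-\delta)$. By \eqref{eq:push}, the limit of $E$ is strictly smaller than its starting value. So no minimizer exists. \qed

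\end{document}
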